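# The Limit of Spectral Descent and Muon on Overparameterized Multiclass Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral descent and Muon are known to maximize the spectral-norm margin of a linear classifier on separable multiclass data. This can leave the classifier almost undetermined: with $k$ classes and $d$ features, the set of maximizers can have dimension $(k-2)(d-1)$. We identify the maximizer that the algorithms select. Take any labeling of affinely independent inputs in the unit ball, with an intercept feature larger than $\sqrt{2k}$. For every initialization, momentum parameter and vanishing non-summable learning rate, the iterates converge in direction to the same matrix. This matrix is obtained by merging classes through at most $k-1$ margin problems. It maximizes the sorted margins lexicographically, and its rows always form a simplex equiangular tight frame, whatever the inputs and class sizes. The selection matters at test time. On a family of Gaussian mixtures, Muon has vanishing error on every class. In contrast, every Schatten-$p$ max-margin classifier with $1<p<\infty$, and even another spectral max-margin classifier, has error tending to one on $k-2$ classes. Without the intercept, we show that Muon's limit can depend on the initialization.

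## 1 Introduction

Muon [1] replaces the momentum matrix by its polar factor before taking a step. Without momentum, it is steepest descent in the spectral norm [2]. Fan, Schmidt and Thrampoulidis [3] proved that both methods, run on the cross-entropy (CE) loss with separable multiclass data, drive the normalized margin to its spectral-norm optimum.

For gradient descent (GD), the analogous theorem determines the classifier, because the Euclidean max-margin solution is unique [4]. The spectral ball, however, has large flat faces. If two classes are much harder to separate than the others, margin maximization fixes one singular pair of the classifier and leaves the other $k-2$ nearly free. In these free directions the gradient is exponentially smaller than its leading part, yet orthogonalization gives them a full step. Thus the behavior that most distinguishes Muon from GD is not visible in the margin. We ask:

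> *Which max-margin classifier does Muon converge to, and does the choice affect generalization?*

**Table 1.** Guarantees for full-batch Muon under Assumptions 2 and 3.

| | From margin maximization [3] | This paper |
|---|---|---|
| Margins | the smallest is optimal | all are lexicographically optimal |
| Direction | approaches a convex set | converges to one matrix $W^\star$ |
| Geometry | $\Vert W\Vert=1$ | $W^\star W^{\star\top}=I-\frac1k\mathbf 1\mathbf 1^\top$ |
| Test error on the easy classes of Theorem 4 | can tend to $0$ or to $1$ | tends to $0$ |

We make three contributions.

1. **A hierarchy of margins.** To every separable dataset we associate a sequence of margin problems that merge the classes, hardest first. Discrete-time Muon solves them simultaneously for as long as a rank condition holds (Theorem 1). The first problem is that of [3].
2. **The limit.** For overparameterized data with a sufficiently large intercept, the rank condition always holds. Muon then converges to a unique simplex equiangular tight frame (ETF), with no genericity, balance or distributional assumption (Theorem 2). The intercept hypothesis cannot be dropped (Proposition 1).
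3. **Generalization.** With Gaussian kernel features, label noise among overlapping classes does not erode Muon's margin between separated groups of classes (Theorem 3). In a Gaussian mixture, Muon's limit generalizes while the limits of all Schatten-$p$ methods with $1<p<\infty$ fail (Theorem 4). This provides a scenario of the kind requested in [3], and shows that the margin alone does not explain the advantage.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a compact SVD $M=U\Sigma V^\top$, let $\operatorname{polar}(M)=UV^\top$. The set of centered contractions is
$$\mathcal K=\{Z\in\mathbb R^{k\times d}:\ \|Z\|\le1,\ \mathbf 1^\top Z=0\}.$$

**Setup.** The data are $(h_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, and every class occurs. A *pair* is an index $j=(i,c)$ with $c\ne y_i$. Put
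$$A_j=(e_{y_i}-e_c)h_i^\top,\qquad m_j(W)=\langle A_j,W\rangle,\qquad B=\sqrt2\max_i\|h_i\|,$$
so that $|m_j(W)|\le B\|W\|$. Centering a matrix preserves its margins and does not increase its norm. The maximum spectral margin is therefore $\gamma=\max_{Z\in\mathcal K}\min_jm_j(Z)$.

Let $s_{(i,c)}(W)$ be the softmax probability of class $c$ at $Wh_i$. The CE loss $\mathcal L(W)=-\frac1n\sum_i\log s_{(i,y_i)}(W)$ satisfies $-\nabla\mathcal L(W)=\frac1n\sum_js_j(W)A_j$.

**Optimization Methods.** Given $\beta\in[0,1)$, any $W_0$, and $M_{-1}=0$, Muon iterates
$$M_t=\beta M_{t-1}-(1-\beta)\nabla\mathcal L(W_t),\qquad \Delta_t=\operatorname{polar}(M_t),\qquad W_{t+1}=W_t+\eta_t\Delta_t.$$
This is the algorithm of [3] with the sign of the buffer reversed. Spectral descent is the case $\beta=0$. Since $\mathbf 1^\top M_t=0$, the update $\Delta_t$ lies in $\mathcal K$ and maximizes $\langle M_t,\cdot\rangle$ there.

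**Assumptions.**

**Assumption 1.** The data are separable: $\gamma>0$.

**Assumption 2.** The learning rates satisfy $\eta_t>0$, $\eta_t\to0$ and $S_t:=\sum_{s<t}\eta_s\to\infty$.

We express rates through
$$\rho_t=\Big(1+\sum_{s<t}\eta_s^2\Big)\Big/S_t,$$
which tends to zero. For $\eta_t=\Theta(t^{-1/2})$ it is $O(\log t/\sqrt t)$. Constants in rates may depend on the data, $W_0$, $\beta$ and the schedule.

**Assumption 3.** (i) The features $h_1,\dots,h_n$ are linearly independent. (ii) Every $v\in\operatorname{conv}\{h_i\}$ satisfies $\|v\|>\sqrt{k/2}\,\max_{i,i'}\|h_i-h_{i'}\|$.

Part (i) implies Assumption 1. Both parts hold when $h_i=(x_i,R)$, the $x_i$ are affinely independent points of the unit ball, and $R>\sqrt{2k}$. Neither part involves the labels.

## 3 A Framework Based on Merging Classes

For a partition $\mathcal P$ of $[k]$, let $P$ be the orthogonal projection onto the vectors that sum to zero on each block. Then $I-P$ projects onto the vectors that are constant on each block. A pair $(i,c)$ *crosses* $\mathcal P$ if $y_i$ and $c$ lie in different blocks. Let $m_{\mathcal P}(W)$ be the smallest margin of a crossing pair. The margins of all other pairs depend only on $PW$.

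**Faces of the spectral ball.**

**Lemma 1.** Let $P$ be the projection of a partition.

(i) If $X,Y\in\mathcal K$ satisfy $PY=Y$ and $PX=0$, then $Y+X(I-Y^\top Y)\in\mathcal K$.

(ii) Let $TT^\top=P$, $Q=I-T^\top T$ and $D_T(Z)=\langle T,T-Z\rangle$. For every $Z\in\mathcal K$,
$$\|PZ-T\|_F^2\le2D_T(Z),\qquad \|Z-T-(I-P)ZQ\|_F^2\le4D_T(Z).$$

*Proof.* (i) The matrix $Z=Y+X(I-Y^\top Y)$ is centered. With $H=Y^\top Y$,
$$Z^\top Z=H+(I-H)X^\top X(I-H)\preceq H+(I-H)^2\preceq I.$$

(ii) Both $PZ$ and $ZT^\top T$ are contractions of rank at most $\operatorname{rank}T$, so their Frobenius norms are at most $\|T\|_F$. Both have inner product $\langle Z,T\rangle$ with $T$. Hence each has squared distance at most $2D_T(Z)$ from $T$. Finally, $Z-T-(I-P)ZQ$ is the orthogonal sum of $PZ-T$ and $(I-P)(ZT^\top T-T)$. ∎

**Construction of the rounds.** Start from the partition $\mathcal P_0$ into singletons, with $P_0=0$ and $T_0=0$. Suppose that $\mathcal P_{\ell-1}$ has at least two blocks and that $T_{\ell-1}T_{\ell-1}^\top=P_{\ell-1}$. Abbreviate $P=P_{\ell-1}$, $T=T_{\ell-1}$ and $Q=I-T^\top T$. Round $\ell$ solves the semidefinite program
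$$\gamma_\ell=\max_{Z\in\mathcal K_\ell}m_{\mathcal P_{\ell-1}}(Z),\qquad \mathcal K_\ell=\{Z\in\mathcal K:PZ=T\}.$$
Let $F_\ell$ be its set of maximizers. Thus $\gamma_1=\gamma$, and $F_1$ is the set of centered max-margin classifiers.

By Lemma 1, $\mathcal K_\ell=\{T+X:X\in\mathcal K,\ X=(I-P)XQ\}$. For a probability vector $\pi$ on the crossing pairs, put $G=\sum_j\pi_jA_j$ and $\widehat G=(I-P)GQ$. The minimax theorem gives
$$\gamma_\ell=\min_\pi\big[\langle G,T\rangle+\|\widehat G\|_*\big].\tag{1}$$
Fix any minimizer $\pi$. Obtain $\mathcal P_\ell$ from $\mathcal P_{\ell-1}$ by merging the blocks of $y_i$ and $c$ whenever $\pi_{(i,c)}>0$, and set
$$T_\ell=T+\operatorname{polar}(\widehat G).$$

The columns of $\widehat G$ lie in the range of $P_\ell-P$, which has dimension $|\mathcal P_{\ell-1}|-|\mathcal P_\ell|\ge1$. We call the round **regular** if $\operatorname{rank}\widehat G$ equals this dimension. In that case $T_\ell T_\ell^\top=P_\ell$, and the construction continues unless one block remains.

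**Lemma 2.** Every $Z\in F_\ell$ agrees with $T_\ell$ on the row space of $T_\ell$, and is therefore isometric there. If round $\ell$ is regular, then $P_\ell Z=T_\ell$. If a further round follows, then $\gamma_{\ell+1}\ge\gamma_\ell$ and $F_{\ell+1}\subseteq F_\ell$.

*Proof.* We have $\gamma_\ell\le\langle G,Z\rangle=\langle G,T\rangle+\langle\widehat G,Z\rangle$. By (1), $\langle\widehat G,Z\rangle=\|\widehat G\|_*$. So $Z$ maps each right singular vector of $\widehat G$ to the matching left one. It also agrees with $T$ on the row space of $T$. This proves the first claim and gives $D_{T_\ell}(Z)=0$. The second claim follows from Lemma 1(ii).

Thus $F_\ell\subseteq\mathcal K_{\ell+1}\subseteq\mathcal K_\ell$. Every pair crossing $\mathcal P_\ell$ also crosses $\mathcal P_{\ell-1}$, so $\gamma_{\ell+1}\ge\gamma_\ell$. An element of $F_{\ell+1}$ has margins at least $\gamma_{\ell+1}$ on pairs crossing $\mathcal P_\ell$. On all other pairs it has the same margins as the elements of $F_\ell$. It therefore lies in $F_\ell$. ∎

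Suppose the first round is regular and merges just two classes, with $\gamma_2>\gamma_1$. Then $F_1$ contains a relative neighborhood of $F_2$ in $\mathcal K_2$, so it has dimension $(k-2)(d-1)$. This is the situation in Theorem 4.

**Every round is regular.** We view the support of $\pi$ as a directed graph on the blocks. Assumption 3(ii) rules out cuts that are crossed in only one direction. Assumption 3(i) then yields the rank condition through a maximum principle.

**Lemma 3.** Under Assumption 3(ii), let $Z\in\mathcal K$ have nonnegative margins. Then $\|Zv\|<\|v\|$ for every $v=\sum_ia_ih_i$ with $a\ge0$ and $a\neq0$.

*Proof.* By scaling, take $v\in\operatorname{conv}\{h_i\}$. Let $\delta=\max_{i,i'}\|h_i-h_{i'}\|$. For classes $c\neq c'$, choose $i$ with $y_i=c$. Then
$$(e_{c'}-e_c)^\top Zv\le(e_{c'}-e_c)^\top Z(v-h_i)\le\sqrt2\,\delta.$$
So the entries of $Zv$ have mean zero and range at most $\sqrt2\delta$. Their variance is at most $\delta^2/2$, which gives $\|Zv\|\le\sqrt{k/2}\,\delta<\|v\|$. ∎

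**Lemma 4.** Under Assumption 3, every round is regular.

*Proof.* Let $V_\ell$ be the row space of $T_\ell$. We also prove by induction that $V_\ell$ is spanned by vectors each of which is a combination of features from a single block of $\mathcal P_\ell$. This is trivial for $V_0=\{0\}$.

In round $\ell$, for $z\in\mathbb R^k$,
$$G^\top z=\sum_{(i,c)}\pi_{(i,c)}(z_{y_i}-z_c)h_i.\tag{2}$$
If $z$ is constant on the blocks of $\mathcal P_{\ell-1}$, then $\widehat G^\top z=QG^\top z$. Hence
$$V_\ell=V_{\ell-1}+\operatorname{span}\{G^\top\mathbf 1_C:C\in\mathcal P_{\ell-1}\}.$$
By (2), $G^\top\mathbf 1_C$ involves only features from the block of $\mathcal P_\ell$ containing $C$. This proves the spanning claim.

By Lemma 2, any $Z\in F_\ell$ lies in $F_1$ and is isometric on $V_\ell$. Lemma 3 then gives:

$(\ast)$ $V_\ell$ contains no nontrivial nonnegative combination of the features.

Now let $z$ be constant on the blocks of $\mathcal P_{\ell-1}$ and satisfy $\widehat G^\top z=0$, so that $G^\top z\in V_{\ell-1}$. Fix a block $C\in\mathcal P_\ell$, and let $C^+\subseteq C$ be the set on which $z|_C$ is largest. It is a union of blocks of $\mathcal P_{\ell-1}$.

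By linear independence and the spanning property of $V_{\ell-1}$, the part of (2) with $y_i\in C^+$ also lies in $V_{\ell-1}$. All its terms have nonnegative coefficients, so they vanish by $(\ast)$. Thus no pair in the support of $\pi$ has $y_i\in C^+$ and $c\notin C^+$. Consequently,
$$-G^\top\mathbf 1_{C^+}=\sum_{y_i\notin C^+,\ c\in C^+}\pi_{(i,c)}h_i\in V_\ell,$$
and these terms also vanish by $(\ast)$. No pair in the support joins $C^+$ to its complement, so $C^+=C$.

Hence $z$ is constant on the blocks of $\mathcal P_\ell$. On a space of dimension $|\mathcal P_{\ell-1}|$, the map $\widehat G^\top$ therefore has kernel of dimension at most $|\mathcal P_\ell|$. This is regularity. ∎

## 4 Implicit Bias of Spectral Descent and Muon

A descent inequality for $\mathcal L$ does not resolve later rounds. When $\gamma_\ell>\gamma_1$, their share of the loss can be exponentially smaller than the second-order error of a step. We instead compare $\Delta_t$ with a competitor that has *exactly* the same effect on all pairs already merged. The dominant terms then cancel before any estimate is made.

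**Momentum Weights.** Write $M_t=\frac1n\sum_j\alpha_j(t)A_j$, where $\alpha_j(t)=(1-\beta)\sum_{r\le t}\beta^{t-r}s_j(W_r)$. We need to control each weight in relative terms, however small it is.

**Lemma 5.** Under Assumptions 1 and 2, the quantity $\theta_t=\max_j|\alpha_j(t)e^{m_j(W_t)}-1|$ satisfies $\sum_{s<t}\eta_s\theta_s=O(S_t\rho_t)$.

The proof is in Appendix A.

**Margin Convergence in Every Round.**

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that rounds $1,\dots,\ell-1$ are regular and leave at least two blocks. Then:

(a) $\big|m_{\mathcal P_{\ell-1}}(W_t)/S_t-\gamma_\ell\big|=O\big(\rho_t^{2^{1-\ell}}\big)$.

(b) If round $\ell$ is also regular, then $\|P_\ell W_t/S_t-T_\ell\|_F=O\big(\rho_t^{2^{-\ell}}\big)$.

*Proof.* Let $\bar\Delta_t=S_t^{-1}\sum_{s<t}\eta_s\Delta_s\in\mathcal K$, so that $W_t/S_t=\bar\Delta_t+O(\rho_t)$. Along with (a), we prove by induction that after a regular round $\ell$,
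$$D_{T_\ell}(\bar\Delta_t)=O\big(\rho_t^{2^{1-\ell}}\big).\tag{3}$$
By Lemma 1(ii), this implies (b).

Write $\mathcal P,P,T$ for the objects with index $\ell-1$, and put $\zeta_t=\rho_t+D_T(\bar\Delta_t)^{1/2}$. The induction hypothesis, or $T_0=0$ when $\ell=1$, gives $\zeta_t=O(\rho_t^{2^{1-\ell}})$.

*The competitor.* Fix $Z=T+X\in F_\ell$, and define
$$Y_t=P\Delta_t,\qquad Z_t=Y_t+X(I-Y_t^\top Y_t).$$
By Lemma 1(i), $Z_t\in\mathcal K$. Since $XT^\top=0$, we have $Z_t-Z=(Y_t-T)-X(Y_t-T)^\top Y_t$. Lemma 1(ii) gives
$$\|Z_t-Z\|\le3D_T(\Delta_t)^{1/2}.$$

The update is optimal in $\mathcal K$, so $\langle M_t,\Delta_t-Z_t\rangle\ge0$. As $PZ_t=P\Delta_t$, all non-crossing pairs cancel from this inequality. With $J$ the set of pairs crossing $\mathcal P$, we obtain
$$\sum_{j\in J}\alpha_j(t)\big(m_j(\Delta_t)-m_j(Z_t)\big)\ge0.\tag{4}$$
Let $q(t)$ be the probability vector on $J$ proportional to $e^{-m_j(W_t)}$. Dividing (4) by $\sum_{j\in J}e^{-m_j(W_t)}$ and using $m_{\mathcal P}(Z)=\gamma_\ell$ gives
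$$\sum_{j\in J}q_j(t)m_j(\Delta_t)\ge\gamma_\ell-3B\,D_T(\Delta_t)^{1/2}-2B\theta_t.\tag{5}$$

*Lower bound.* Let $\Phi(W)=-\log\sum_{j\in J}e^{-m_j(W)}$, which is at most $m_{\mathcal P}(W)$. By Hoeffding's lemma,
$$\Phi(W_{t+1})-\Phi(W_t)=-\log\sum_{j\in J}q_j(t)e^{-\eta_tm_j(\Delta_t)}\ge\eta_t\sum_{j\in J}q_j(t)m_j(\Delta_t)-\tfrac12B^2\eta_t^2.$$
The function $D_T$ is affine, and nonnegative on $\mathcal K$. Jensen's inequality therefore gives $\sum_{s<t}\eta_sD_T(\Delta_s)^{1/2}\le S_tD_T(\bar\Delta_t)^{1/2}$. Summing over time and using (5) and Lemma 5, we get
$$m_{\mathcal P}(\bar\Delta_t)\ge\gamma_\ell-O(\zeta_t).\tag{6}$$

*Upper bound.* Let $G$ come from the minimizer in (1). By Lemma 1(ii),
$$m_{\mathcal P}(\bar\Delta_t)\le\langle G,\bar\Delta_t\rangle\le\gamma_\ell-\big(\|\widehat G\|_*-\langle\widehat G,\bar\Delta_t\rangle\big)+O(\zeta_t).\tag{7}$$
The term in parentheses is nonnegative. So (6) and (7) prove (a), and show that this term is $O(\zeta_t)$.

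*Closing the induction.* Write $\widehat G=\sum_r\sigma_ru_rv_r^\top$ with $\sigma_r>0$. The term in parentheses equals $\sum_r\sigma_r(1-u_r^\top\bar\Delta_tv_r)$, whose summands are nonnegative. Hence
$$D_{T_\ell}(\bar\Delta_t)=D_T(\bar\Delta_t)+\sum_r(1-u_r^\top\bar\Delta_tv_r)=O(\zeta_t),$$
which is (3). ∎

**Directional Convergence.** We compare classifiers by sorting their margins increasingly and ordering the resulting lists lexicographically. One elementary property of this order is needed:

$(\dagger)$ If $PZ=PZ'$ and $m_{\mathcal P}(Z)>m_{\mathcal P}(Z')$, then $Z$ is strictly better than $Z'$.

Indeed, the non-crossing margins are common to both lists, and deleting common entries does not affect the comparison.

**Theorem 2 (Main result).** Let Assumptions 2 and 3 hold. The construction of Section 3 reaches a single block after $L\le k-1$ rounds, and $W^\star:=T_L$ has the following properties.

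(a) It is the unique lexicographic maximizer of the sorted margins in $\mathcal K$. In particular, it depends only on the data.

(b) It is a simplex ETF: $W^\star W^{\star\top}=I-\frac1k\mathbf 1\mathbf 1^\top$. Its rows have equal norms and pairwise cosines $-1/(k-1)$.

(c) For every $W_0$ and every $\beta\in[0,1)$,
$$\Big\|\frac{W_t}{\|W_t\|}-W^\star\Big\|_F=O\big(\rho_t^{2^{-L}}\big).$$

*Proof.* By Lemma 4 all rounds are regular, and each reduces the number of blocks. The projection of the one-block partition is $I-\frac1k\mathbf 1\mathbf 1^\top$, which gives (b). Lemma 2 gives $F_1\supseteq\dots\supseteq F_L=\{W^\star\}$.

A lexicographic maximizer $Z$ exists by compactness, and it lies in $\mathcal K_1=\mathcal K$. If $Z\in\mathcal K_\ell$, then comparing it with $W^\star$ through $(\dagger)$ shows that $Z\in F_\ell$, so $P_\ell Z=T_\ell$. By induction $Z=W^\star$, which proves (a).

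All updates are centered, so $(I-P_L)W_t$ is constant. Theorem 1(b) then gives $W_t/S_t=W^\star+O(\rho_t^{2^{-L}})$. Since $\|W^\star\|=1$, (c) follows. ∎

**Remark 1.** For $\ell=1$, Theorem 1(a) recovers the dependence on $t$ in the spectral margin bounds of [3]. Those bounds determine the direction only when $F_1$ is a single point. We do not claim that our exponents for later rounds are optimal.

**Remark 2.** The proofs also cover Nesterov momentum, whose weights are convex combinations of $\alpha_j(t)$ and $s_j(W_t)$. They further allow any $\Delta_t\in\mathcal K$ with $\langle M_t,\Delta_t\rangle\ge\|M_t\|_*-O(e^{-(B+1)S_t})$. All weights are $\Omega(e^{-BS_t})$, so such a defect adds only a relative error $O(e^{-S_t})$ in (5) and in Appendix A, and $\sum_t\eta_te^{-S_t}<\infty$.

**The Role of the Intercept.** Linear independence alone gives neither the ETF nor independence from the initialization.

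**Proposition 1.** There are four orthogonal features in three classes for which the following holds. Draw the $\eta_t$ independently and uniformly from $[(t+2)^{-1/2},(t+1)^{-1/2}]$, and run spectral descent. From $W_0=0$, the normalized iterates converge to a matrix with nonzero singular values $(1,1)$. From certain arbitrarily small $W_0$, they converge almost surely to a matrix with nonzero singular values $(1,\frac12)$.

The proof is in Appendix B. The random steps serve only to exclude near-exact cancellations.

## 5 Generalization of the Limit

For a partition $\mathcal P$ with at least two blocks, let
$$\Gamma_{\mathcal P}=\max\{m_{\mathcal P}(X):X\in\mathcal K,\ PX=0\}.$$
This is the best margin of a classifier that predicts only the block. Muon competes with it for every $\mathcal P$ at once.

**Lemma 6.** Under Assumption 3, $m_{\mathcal P}(W^\star)\ge\Gamma_{\mathcal P}-2\max_i\|PW^\star h_i\|$.

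*Proof.* Let $X$ attain $\Gamma_{\mathcal P}$. Put $Y=PW^\star$ and $Z=Y+X(I-Y^\top Y)\in\mathcal K$. The vector $(Z-X)h_i=Yh_i-XY^\top Yh_i$ is a difference of two orthogonal vectors, each of norm at most $\|Yh_i\|$. Thus
$$m_{\mathcal P}(Z)\ge m_{\mathcal P}(X)-2\max_i\|Yh_i\|.\tag{8}$$
By Theorem 2(a) and $(\dagger)$, $m_{\mathcal P}(W^\star)\ge m_{\mathcal P}(Z)$. ∎

**Label Noise with Kernel Features.** Suppose each class $c$ has positive probability and an input density with compact support $\mathcal X_c\subset\mathbb R^r$. Join two classes if their supports intersect in a set of positive Lebesgue measure, and let $\mathcal P$ be the partition into connected components. Assume that there are at least two components, and that supports in different components are disjoint.

Use the features $h(x)=(\phi(x),R)$, where $\phi$ is the unit-norm feature map of a Gaussian kernel and $R\ge\sqrt k$. Assumption 3 then holds almost surely. With $W_0=0$, Muon runs in the finite-dimensional span of the training features. Let $\Gamma$ be the population version of $\Gamma_{\mathcal P}$, with the minimum taken over the whole supports. It is positive because the Gaussian kernel is universal [5].

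**Theorem 3.** For every $\delta\in(0,\Gamma)$ there is a constant $C$ such that the following holds with probability at least $1-Ce^{-n/C}$ over $n$ i.i.d. samples. For all $c,c'$ in different components and all $x\in\mathcal X_c$,
$$(e_c-e_{c'})^\top W^\star h(x)\ge\Gamma-\delta.$$
In particular, $W^\star$ has zero test error on the component label. If some component contains two classes, then $\gamma\le\delta$ on the same event.

*Proof.* For fixed $\epsilon>0$, the sample is $\epsilon$-dense in every $\mathcal X_c$ except with exponentially small probability. It therefore suffices to prove the claims for all sufficiently late terms of any sequence of samples whose density radius tends to zero.

Every subsequence of the corresponding classifiers $W^\star$ has a further subsequence converging weakly to some $W$. The feature set is compact, so the logits converge uniformly on the supports. Hence $W$ has nonnegative margins on each $\mathcal X_c$. In particular, $(e_c-e_{c'})^\top Wh(x)=0$ on $\mathcal X_c\cap\mathcal X_{c'}$.

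Functions in the Gaussian kernel space are real-analytic [5]. This difference therefore vanishes identically when $c$ and $c'$ are joined, so $PWh\equiv0$. It follows that $\max_i\|PW^\star h_i\|\to0$ along the whole sequence.

Since $\Gamma_{\mathcal P}\ge\Gamma$, Lemma 6 gives crossing margins at least $\Gamma-o(1)$ on the samples. Uniform continuity of $h$ extends this bound to the supports. If a non-crossing pair exists, then $\gamma\le\sqrt2\max_i\|PW^\star h_i\|\to0$. ∎

**Remark 3.** GD behaves differently, for example when the largest component has two classes. Its limit is proportional to the Frobenius hard-margin solution, a nonnegative combination of the $A_j$ with margin exactly $1$. If no crossing pair were tight, the rows in each component would sum to zero. A tight pair would then have logits $\pm\frac12$, while another component has a nonnegative logit, which violates feasibility. So GD's margin between components equals its overall margin. After normalization in spectral norm, this is at most $\gamma\to0$.

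**A Separation in Test Error.** Fix $k\ge3$ and $n_0\ge1$, and put $\lambda=10k$ and $R=2\lambda\sqrt k$. For orthonormal $v,b_3,\dots,b_k\in\mathbb R^d$, define the class means
$$\mu_1=\epsilon v,\qquad\mu_2=-\epsilon v,\qquad\mu_c=v+\lambda b_c\quad(c\ge3).$$
Features are $h=(\mu_y+\xi,R)$ with $\xi\sim\mathcal N(0,I_d/d)$. Classes 1 and 2 have $N=\lceil\epsilon^{-4}\rceil$ training points each. The *easy* classes $c\ge3$, which are far from all others, have $n_0$ points each.

**Theorem 4.** There is $\epsilon_0(k,n_0)>0$ such that, for every $\epsilon\in(0,\epsilon_0)$, the following limits hold in probability as $d\to\infty$.

(a) The test error of Muon's limit $W^\star$ tends to $0$ on every class.

(b) For every $p\in(1,\infty)$, the test error of the Schatten-$p$ max-margin classifier tends to $1$ on every easy class.

(c) There is a spectral max-margin classifier whose test error tends to $1$ on every easy class.

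The proof is in Appendix C. Part (b) covers the limit of GD [4, 6]. By Theorems 1 and 2 of [3] and uniqueness of the maximizer, it also covers normalized steepest descent in these norms, with or without momentum. Part (c) shows that (a) cannot be deduced from margin maximization.

## 6 Related Works

The max-margin bias of GD is due to Soudry et al. [4], and Ravi et al. [6] treat a broad family of multiclass losses. Gunasekar et al. [7] proved margin convergence for steepest descent in general norms, with directional convergence when the maximizer is unique. Fan et al. [3] obtained rates for spectral descent and Muon. Our pairwise form of the gradient and the softmax ratio estimate in Appendix A follow their analysis. Later work treats mini-batches [8] and homogeneous networks [9, 10]. Wu et al. [11] show that a fixed number of stabilized Newton–Schulz iterations can restore the Frobenius bias, so accurate orthogonalization matters for results like ours.

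Two lines of work are closest to this paper. Braun et al. [12, 13] analyze the direction and generalization of spectral descent and its row-normalized variant in specific binary models with matrix-valued inputs. In [12], this includes selection among non-unique maximizers. Kim et al. [14] show that, for isotropic Gaussian clouds in high dimension, all centered spectral max-margin classifiers approximate the polar factor of the centered class means. Their anisotropic theorem assumes directional convergence. To our knowledge, Theorem 2 is the first result that determines Muon's limit for arbitrary labelings of overparameterized multiclass data. Vasudeva et al. [15] establish an advantage of spectral descent on imbalanced data early in training, whereas our separation holds at convergence.

Lexicographic max-min solutions are classical, with Schmeidler's nucleolus [16] as a prominent example. Nacson et al. [17] studied lexicographic margins for norm-constrained loss minimizers. Abernethy et al. [18] studied when exponential-loss minimization approximates a lexicographic maximum. These results concern minimizers rather than Muon's iterates. Lemma 1(i) is a Lipschitz variant of the standard completion of a contraction [19]. Simplex ETFs are central to neural collapse [20]. In the Euclidean unconstrained-features model, class imbalance generally destroys this geometry [21]. In Theorem 2, the optimizer alone produces it in the classifier, on fixed features and at any imbalance.

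## 7 Conclusion

On overparameterized data with a sufficiently large intercept, Muon solves a hierarchy of margin problems and converges to a simplex ETF determined by the data. The later problems in this hierarchy can decide whether the classifier generalizes.

Our results concern full-batch linear models with exact or increasingly accurate orthogonalization. They do not say that Muon beats GD on every distribution. It remains open to find the optimal rates for later rounds, and to describe the dynamics after an irregular round. By Proposition 1, such a description must in general involve the initialization.

## A Proof of Lemma 5

For $\|\Delta\|\le1$ and $\tau\ge0$, the entries of $\tau\Delta h_i$ have range at most $B\tau$. Hence
$$e^{-B\tau}\le s_j(W+\tau\Delta)/s_j(W)\le e^{B\tau}.\tag{9}$$

Put $\chi_t=\max_j|\alpha_j(t)/s_j(W_t)-1|$. The momentum recursion and (9) give
$$\chi_t\le\beta e^{B\eta_{t-1}}\chi_{t-1}+\beta(e^{B\eta_{t-1}}-1).$$
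For large $t$, the right side is at most $\beta'\chi_{t-1}+O(\eta_{t-1})$ with a fixed $\beta'\in(0,1)$. So $\chi_t\to0$. Convexity of the square also gives $\chi_t^2\le\beta'\chi_{t-1}^2+O(\eta_{t-1}^2)$. Summing yields $\sum_{s<t}\chi_s^2=O(S_t\rho_t)$, and then $\sum_{s<t}\eta_s\chi_s=O(S_t\rho_t)$ by Cauchy–Schwarz.

Let $\mathcal G_t=\frac1n\sum_js_j(W_t)$ be the proxy function of [3]. By (9), $s_j(W_t+\tau\Delta_t)=(1+o(1))\alpha_j(t)$ uniformly in $j$ and $\tau\in[0,\eta_t]$. Comparing $\Delta_t$ with a max-margin classifier gives $\sum_j\alpha_j(t)m_j(\Delta_t)\ge\gamma\sum_j\alpha_j(t)$. Thus, for large $t$,
$$\mathcal L(W_t)-\mathcal L(W_{t+1})=\frac1n\int_0^{\eta_t}\sum_js_j(W_t+\tau\Delta_t)\,m_j(\Delta_t)\,d\tau\ge\frac\gamma2\eta_t\mathcal G_t.$$
Since $\mathcal L\ge0$, it follows that $\sum_t\eta_t\mathcal G_t<\infty$.

Finally, for $j=(i,c)$ we have $s_j(W_t)e^{m_j(W_t)}=s_{(i,y_i)}(W_t)\in[1-n\mathcal G_t,1]$. Therefore $\theta_t\le\chi_t+n\mathcal G_t$, and the lemma follows. ∎

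## B Proof of Proposition 1

Take $e_1\pm e_2\in\mathbb R^4$ in class 1, $2\sqrt3(e_3+e_4)$ in class 2, and $2\sqrt3(e_3-e_4)$ in class 3. With $u=(2,-1,-1)^\top/\sqrt6$ and $u'=(0,1,-1)^\top/\sqrt2$, consider
$$W=u\,(a,0,b,0)+u'\,(0,x,0,y).$$
These are the centered matrices invariant under swapping classes 2 and 3 while negating coordinates 2 and 4. The data have this symmetry, so the gradient has the same form. Its polar factor normalizes the $(a,b)$ and $(x,y)$ components separately.

The margins, each occurring twice, are
$$\tfrac{\sqrt6}2a\pm\tfrac x{\sqrt2},\qquad\sqrt6\,y-3\sqrt2\,b,\qquad2\sqrt6\,y.$$
Hence $\gamma=\sqrt6/2$, and the maximizers of this form are given by $a=1$, $b=x=0$ and $y\in[\frac12,1]$. Theorem 1(a) with $\ell=1$ yields
$$a_t=S_t+o(S_t),\qquad b_t,x_t=o(S_t),\qquad y_t\ge S_t/2-o(S_t).\tag{10}$$

The $y$-component of $-\nabla\mathcal L$ is positive. Let $\varrho_t$ be the absolute value of the $x$-component divided by the $y$-component, and put $\omega_t=\varrho_t/\sqrt{1+\varrho_t^2}$. Then
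$$x_{t+1}=x_t-\eta_t\omega_t\operatorname{sign}(x_t),\qquad y_{t+1}=y_t+\eta_t\big/\sqrt{1+\varrho_t^2}.$$
From $W_0=0$ we get $x_t=0$ and $y_t=S_t$, which proves the first claim.

Now start from $x_0\ne0$ and $a_0=b_0=y_0=0$. Up to constant factors, the $x$-component has size $e^{-\gamma a_t}\sinh(|x_t|/\sqrt2)$. By (10), the $y$-component is at most $e^{-\sqrt6y_t+o(S_t)}$. Therefore
$$\varrho_t\ge|x_t|\exp\big(\sqrt6(y_t-S_t/2)-o(S_t)\big).\tag{11}$$

We use the random steps to keep $x_t$ away from zero; randomized Muon steps also appear in [22]. We have $|x_{t+1}|=\omega_t\big||x_t|/\omega_t-\eta_t\big|$. The step $\eta_t$ is independent of the past and has density $O(t^{3/2})$. By Borel–Cantelli, almost surely $x_t\neq0$ for all $t$ and $|x_{t+1}|\ge\omega_tt^{-3}$ for all large $t$.

Put $\psi_t=\max(0,-\log|x_t|)$. Since $\omega_t\ge\min(1,\varrho_t)/\sqrt2$ and $S_t=\Theta(\sqrt t)$, inequality (11) gives
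$$\psi_{t+1}\le\max\big(0,\ \psi_t-\sqrt6(y_t-S_t/2)\big)+o(S_t).$$
By (10), each step increases $\psi_t$ by at most $o(S_t)$.

Fix $\delta>0$. Call $t$ *high* if $y_t\ge(\frac12+\delta)S_t$, and *exceptional* if in addition $\psi_t\ge\delta S_t$. An exceptional step decreases $\psi_t$ by at least $\delta S_t-o(S_t)$. As $\psi_t\ge0$, the sum of $S_s$ over exceptional $s<t$ is $o(tS_t)$. There are thus $o(t)$ such steps, and their learning rates sum to $o(S_t)$.

At every other high step, (11) gives $\varrho_t\ge e^{\delta S_t}$ for large $t$, so $y_t$ grows by $o(\eta_t)$. Summing from the last time that was not high gives $y_t\le(\frac12+\delta)S_t+o(S_t)$. Together with (10), this proves
$$W_t/S_t\to ue_1^\top+\tfrac12u'e_4^\top.\qquad∎$$

## C Proof of Theorem 4

**Reduction.** As $d\to\infty$, the training noise vectors become orthonormal and orthogonal to $v,b_3,\dots,b_k$, in the sense that all inner products converge in probability. Call the limiting configuration the *ideal model*. Its diameter is less than $2\lambda$, so Assumption 3 holds with probability tending to one.

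For a classifier of bounded norm, fresh noise changes the logits by $o(1)$ in probability. It therefore suffices to bound the margins at the points $(\mu_c,R)$ away from zero, with the required signs.

Let $\bar h_c$ and $\bar\xi_c$ denote class averages. Let $\hat v$ be the unit vector maximizing the binary margin between classes 1 and 2, and let $\tau$ be that margin. In the ideal model,
$$\tau=\Big(\epsilon^2+\frac1{2N}\Big)^{1/2},\qquad\hat v=\frac{\bar h_1-\bar h_2}{2\tau}.$$
Moreover, $\hat v^\top h_i$ equals $\pm\tau$ on classes 1 and 2, and equals $\kappa:=\epsilon/\tau\le1$ on the easy classes. The coefficients of the binary solution are continuous in the nonsingular Gram matrix, so these values hold up to $o(1)$ for finite $d$.

Let $\mathcal P=\{\{1,2\},\{3\},\dots,\{k\}\}$ and $Y=(e_1-e_2)\hat v^\top/\sqrt2$. For every $Z\in\mathcal K$, the smallest non-crossing margin is at most $\sqrt2\tau$, with equality exactly when $PZ=Y$.

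**Part (a).** Let $X$ be the centering of the matrix whose first two rows vanish and whose $c$-th row is $\frac12(b_c,-\lambda/(2R))$. Then $X\in\mathcal K$, $PX=0$ and $m_{\mathcal P}(X)=\lambda/4+o(1)$. By the calculation in (8), the crossing margins of $Y+X(I-Y^\top Y)$ are at least $\lambda/4-2-o(1)>5$.

For small $\epsilon$, it follows that $\gamma=\sqrt2\tau$ and $PW^\star=Y$. Lemma 6 then gives $m_{\mathcal P}(W^\star)>5$. Passing from $\bar h_c$ to $(\mu_c,R)$ changes a margin by at most $\sqrt2\|\bar\xi_c\|$. The margins at the means are therefore at least
$$\min\big\{5-\sqrt2,\ \sqrt2(\epsilon-\epsilon^2)\big\}-o(1)>0.$$

**Part (c).** Put $\vartheta=1/(16\sqrt{n_0})$. Repeat the construction of $X$, now with $c$-th row
$$\Big(\frac{\kappa}{\sqrt2\lambda}b_c+\frac{\sqrt{n_0}}4\bar\xi_c,\ -\frac\vartheta R\Big).$$
This matrix has norm less than $1$, and $X\hat v=o(1)$. Let $Z=Y+X(I-Y^\top Y)\in\mathcal K$. Up to $o(1)$ and a common shift at each point, its logits are as follows.

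- At training points of classes 1 and 2, the correct logit is $\tau/\sqrt2$ and all easy logits are $-\vartheta$.
- At training points of an easy class $c$, the logits of classes $1$, $2$ and $c$ are $\kappa/\sqrt2$, $-\kappa/\sqrt2$ and $\kappa/\sqrt2+3\vartheta$. The others are $-\vartheta$.
- At $(\mu_c,R)$, the logit of class $c$ is $\kappa/\sqrt2-\vartheta$, while that of class 1 is still $\kappa/\sqrt2$.

Thus all crossing training margins are at least $\vartheta-o(1)$, which exceeds $\sqrt2\tau$ for small $\epsilon$. So $Z$ has maximum margin, and it misclassifies every easy mean.

**Part (b).** Let $W$ minimize the Schatten-$p$ norm subject to all margins being at least $1$. It is unique by strict convexity, and its rows lie in the span of the features. In terms of the training logits $\Lambda$ and the Gram matrix $K$, the objective is the Schatten-$p$ norm of $\Lambda K^{-1/2}$. Hence $\Lambda$ and the logits at the means depend continuously on the inner products, and we may work in the ideal model. Below, $O(\cdot)$ refers to $\epsilon\to0$, uniformly in $p$.

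*Coordinates.* By uniqueness, $W$ respects permutations within each class and permutations of the easy classes. So $W=\sum_cz_c\bar h_c^\top$ for some $z_c\in\mathbb R^k$, and only the constraints at the $\bar h_c$ matter. Write $[c,c']$ for the constraint $(e_c-e_{c'})^\top W\bar h_c\ge1$.

Put $g=(\bar h_1+\bar h_2)/2$, which is orthogonal to $\hat v$. For easy $c$, write $\bar h_c=\kappa'g+\kappa\hat v+r_c$ with $r_c\perp g,\hat v$. Here $\kappa,\kappa'=1-O(\epsilon^2)$. With $o=Wg$ and $a=\tau W\hat v$,
$$W\bar h_1=o+a,\qquad W\bar h_2=o-a,\qquad W\bar h_c=\kappa'o+\frac\kappa\tau a+Wr_c.$$

*Size of the solution.* The matrix with first two rows $\pm(v/(2\epsilon),0)$ and $c$-th row $\big((\frac1{2\epsilon}+2)b_c/\lambda,\,-1/R\big)$ is feasible. Its nuclear norm is at most $(2^{-1/2}+0.05)/\epsilon+O(1)$. For small $\epsilon$, this gives $\|W\|\le0.76/\tau$ and $\|a\|\le0.76$.

The constraints $[1,2]$ and $[2,1]$ together say that
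$$a_1-a_2\ge1+|o_1-o_2|.\tag{12}$$
Since $\|a\|^2\ge\frac12(a_1-a_2)^2+\frac16(a_1+a_2-2a_c)^2$, we get $|a_1+a_2-2a_c|\le0.7$. Using also $[1,c]$, we obtain
$$a_1-a_c\ge0.15,\qquad a_c-a_2\ge0.15,\qquad|o_1-o_2|=O(1),\qquad o_c-o_1\le O(1).\tag{13}$$
The constraint $[c,1]$ now forces $\|Wr_c\|=\Omega(1/\epsilon)$.

*The constraint $[c,1]$ is tight.* If $\Pi$ is an orthogonal projection with $W\Pi\ne0$, then $W(I-s\Pi)$ is infeasible for every $s\in(0,1)$. Indeed, it differs from $W$ and has no larger Schatten norm. Suppose that $[c,1]$ is slack, and hence slack for all easy $c$. There are two cases.

- No constraint between two easy classes is tight. Let $\Pi$ project onto $\operatorname{span}\{r_c\}$. For small $s$, only the constraints $[c,2]$ can fail. So they are tight, and $(e_c-e_2)^\top Wr_c>0$.
- The constraints between easy classes are tight. By symmetry, $W(r_c-r_{c'})=e_c-e_{c'}$. The mean $\bar r$ of the $r_c$ therefore satisfies $W\bar r=Wr_c+O(1)\ne0$. Let $\Pi$ project onto $\bar r$. Then $\Pi r_c=\bar r$, and margins between easy classes do not change. Again $[c,2]$ is tight, and $(e_c-e_2)^\top W\bar r>0$.

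In both cases $[c,2]$ is tight and $(e_c-e_2)^\top Wr_c\ge-O(1)$. By (13), both $o_c-o_2$ and $o_c-o_1$ are at most $-\Omega(1/\epsilon)$. In particular, $[1,c]$ and $[2,c]$ are slack.

Now let $\Pi$ project onto $g$, which replaces $o$ by $(1-s)o$. This preserves (12), increases the margins in $[c,1]$ and $[c,2]$, and leaves the margins between easy classes unchanged. The new matrix is feasible for small $s$, a contradiction.

*The margin at the mean.* We have $W(\lambda b_c,0)=\lambda^2z_c$ and $W(\bar\xi_c,0)=z_c/n_0$. With $\nu=1/(1+n_0\lambda^2)$, it follows that
$$W(\mu_c,R)=(1-\nu)W\bar h_c+\nu W(v,R).$$
Since $(v,R)=\hat v+g+O(\epsilon)$, we have $W(v,R)=o+a/\tau+O(1)$. Tightness of $[c,1]$ and (13) give
$$(e_c-e_1)^\top W(\mu_c,R)\le-\frac{0.15\,\nu}{\tau}+O(1).$$
This is negative for all sufficiently small $\epsilon$, uniformly in $p$. ∎
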